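# Gaussian quantum codes are worst-case optimal to leading order: an uncertainty relation for many bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the one-shot coding theorem of Hayden, Shor and Winter can be improved. Under its hypotheses, with atypical weight $\epsilon\le1/3$ and packing ratio $\eta$, the infidelity of the best $N$-dimensional code on the worst channel is $(1+o(1))(\epsilon+\eta/2)$ as $N\to\infty$ and $\eta\to0$. The lower bound comes from a fermionic channel and holds for every code. The upper bound is attained by the original Gaussian codes, analysed in many bases instead of two. For this we show that the optimal error of entanglement recovery is at most $1+O(k^{-1/2})$ times the optimal classical decoding error averaged over $k$ mutually unbiased bases, for large $k$ and uniformly in the dimension. The known bound loses a factor of two however many bases are used. A Pauli channel built on a subplane of a finite plane shows that the order $k^{-1/2}$ is optimal.

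## I. Problem and background

All Hilbert spaces are finite dimensional. Let $\omega^{RB}$ be a state with $|R|=N\ge2$, and let $|\Phi\rangle=N^{-1/2}\sum_j|j\rangle^R|j\rangle^{R'}$. The *recovery fidelity* of $\omega$, and its *guessing probability* in an orthonormal basis $\theta=\{|z\rangle\}$ of $R$, are
$$
F(\omega)=\max_{\mathcal D}\ \langle\Phi|(\mathrm{id}\otimes\mathcal D)(\omega)|\Phi\rangle,
\qquad
p_\theta(\omega)=\max_{(\Lambda_z)}\ \sum_z\operatorname{Tr}\omega\,(|z\rangle\langle z|\otimes\Lambda_z).
$$
The maxima are over channels from $B$ to $R'$ and over POVMs on $B$. We write
$$
e(\omega)=\operatorname{Tr}\omega-F(\omega),\qquad e_\theta(\omega)=\operatorname{Tr}\omega-p_\theta(\omega)
$$
for the quantum and classical errors, and use the same formulas for unnormalised $\omega\geq0$. The receiver may decode first and then measure, so $e_\theta\le e$.

Let $\mathcal N$ be a channel from $A$ to $B$, with Stinespring dilation $V:A\hookrightarrow BE$. Call it *$(N,\epsilon,\eta)$-admissible* if there are an input state $\rho$, projectors $P^B$ and $P^E$, and numbers $D,\Delta>0$ such that, with $d=\operatorname{rank}P^E$,
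$$
\begin{gathered}
\operatorname{Tr}V\rho V^\dagger(P^B\otimes P^E)\ge1-\epsilon,\qquad
P^B\mathcal N(\rho)P^B\le D^{-1}P^B,\\
\rho\le\Delta^{-1}\mathbb 1,\qquad N\le\eta\min\{D/d,\ \Delta\}.
\end{gathered}\tag{1}
$$
These are the hypotheses of Hayden, Shor and Winter [1, Theorem 1]. They prove that an admissible channel has a code $(\mathcal E,\mathcal D)$ of dimension $N$ whose output $\Phi'=(\mathrm{id}\otimes\mathcal D\mathcal N\mathcal E)(\Phi)$ approximates $\Phi$. Their bound on $\|\Phi'-\Phi\|_1$ is of order $(\epsilon+\eta)^{1/4}\sqrt{\log N}$ at best. The strongest conclusions that (1) can support are, by definition,
$$
e^*=\sup_{\mathcal N}\min_{\mathcal E,\mathcal D}\bigl(1-\langle\Phi|\Phi'|\Phi\rangle\bigr),
\qquad
P^*=\sup_{\mathcal N}\min_{\mathcal E,\mathcal D}\|\Phi'-\Phi\|_1,
$$
with suprema over all $(N,\epsilon,\eta)$-admissible channels.

**Theorem 1.** *Let $N\ge2$, $0\le\epsilon\le1/3$, $0<\eta<1$ and $\kappa=9/\sqrt N+10\sqrt\eta$. Then*
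$$
e^*\ \ge\ \Bigl(1-\frac1N-\frac\eta2\Bigr)\Bigl(\epsilon+\frac\eta2\Bigr).\tag{2}
$$
*If $\kappa\le2/3$, codes from the Gaussian ensemble of [1] achieve*
$$
e^*\ \le\ \frac{1}{1-\kappa}\Bigl(\epsilon+\frac\eta2\Bigr).\tag{3}
$$
*If $\kappa\le1/3$, then also $2e^*\le P^*\le12(\epsilon+\eta)$.*

The corrections are multiplicative. Thus $e^*/(\epsilon+\eta/2)\to1$ as $N\to\infty$ and $\eta\to0$, even when $\epsilon$ and $\eta$ are much smaller than $1/N$.

The argument of [1] bounds the quantum error by the classical errors in two Fourier-conjugate bases. No general inequality of that kind can be lossless. A channel that measures in one of the two bases has $e=1-1/N$, while its mean classical error is half of that. We show that the loss disappears when many bases are used.

A *family* is a finite set of orthonormal bases of $R$ with a probability distribution, whose average we denote $\mathbb E_\theta$. Let $\mathcal P_\theta$ be dephasing in the basis $\theta$, and let $\lambda$ be the least number such that
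$$
\mathbb E_\theta\|\mathcal P_\theta(X)\|_2^2\le\lambda\|X\|_2^2\qquad\text{for all traceless }X\text{ on }R.\tag{4}
$$
For $k$ equiprobable mutually unbiased bases, $\lambda=1/k$. In every dimension there is a family with $\lambda=1/(N+1)$.

**Theorem 2.** *For every state $\omega^{RB}$ and every family,*
$$
\bigl(1-8\sqrt\lambda\bigr)\,e\ \le\ \mathbb E_\theta e_\theta\ \le\ e,
\qquad\text{and}\qquad
\mathbb E_\theta p_\theta\le F+3\sqrt\lambda .
$$

**Theorem 3.** *Let $\ell$ be a prime, $k\le\ell^2$, and $N=\ell^m$ with $m\ge2$. There are $k$ mutually unbiased bases of $\mathbb C^N$ and a Pauli channel whose Choi state has $F=\ell^{-2}$, while $p_\theta\ge\ell^{-1}$ in each of the bases.*

Let $c_k$ be the best constant in $e\le c_k\,\mathbb E_\theta e_\theta$, over all dimensions and all sets of $k$ mutually unbiased bases. Taking a prime $\ell$ between $\sqrt k$ and $2\sqrt k$ in Theorem 3, we obtain for $k>64$
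$$
1+\frac1{2\sqrt k}\ \le\ c_k\ \le\ \frac1{1-8/\sqrt k}.
$$

The error bound of [1] has been improved before, by decoupling [2, 3] and by analysis of the Petz decoder. The closest result we know is Cheng's binary-testing bound for entanglement generation [4, Theorem 3.3], which he reports was found independently by Can and Wilde. Under (1) with $\epsilon=0$ it gives infidelity at most $\eta$. So linearity in $\eta$ was known. What Theorem 1 adds is the exact leading term, for entanglement transmission, with a converse for all codes. The factor $1/2$ is the one in the classical dependence-testing bound [5].

The passage from classical to quantum decoding in [1] rests on the uncertainty relation of Christandl and Winter [6]. Renes [7] and Nakata, Matsuura and Koashi [8] later built quantum decoders from the two measurements. Bounds linear in the success probabilities are known when all measurements come from one decoder, as in Hofmann's inequality [9]. There is also an exact identity for pretty good measurements in a complete set of bases, due to Berta, Coles and Wehner [10]. For optimal measurements and general families, the best bound we know is that of Utsumi et al. [11, Theorem 1]:
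$$
(1-\lambda)\,e\le1-\mathbb E_\theta\,p_\theta^2 .
$$
It contains the Barnum–Knill square [12]. If all $p_\theta$ equal $p$, then even as $\lambda\to0$ it yields only $F\ge p^2$, a factor of two in small errors. Theorem 2 yields $F=p$ in that limit.

To avoid the square we work with the optimal decoder itself. Its optimality is certified by a positive operator on reference and environment whose average over $R$ is at most $1$. The same operator would bound $p_\theta$ if its diagonal blocks in the basis $\theta$ were at most $1$. After a damping, they exceed $1$ only slightly on average. A monogamy inequality then shows that the receiver gains little from the excess.

Section II contains estimates for families of bases, and Section III proves Theorem 2. Section IV applies it to Gaussian codes. Section V gives the examples behind (2) and Theorem 3. Auxiliary lemmas are proved in two appendices.

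## II. Families of bases

Each $\mathcal P_\theta$ is an orthogonal projection of rank $N-1$ on the traceless operators. For mutually unbiased bases these projections are mutually orthogonal, which gives $\lambda=1/k$. By Schur's lemma, their Haar average is $(N-1)/(N^2-1)=1/(N+1)$ times the identity. By Carathéodory's theorem, some finite family has the same average.

From now on $\mathcal P_\theta$ acts on the first factor of $RE$, and we put
$$
\mathcal R(X)=\tfrac1N\,\mathbb 1^R\otimes\operatorname{Tr}_RX .
$$
This map is positive, and it commutes with left and right multiplication by operators on $E$. We omit identity factors and write $X_+$ for the positive part of $X$.

**Lemma 4.** *Let $X$ and $Q_\theta=\mathcal P_\theta(Q_\theta)$ be Hermitian operators on $RE$, and let $W=\mathbb E_\theta(Q_\theta-\mathcal RQ_\theta)$. Then*
$$
\mathbb E_\theta\,\mathcal R\bigl[(\mathcal P_\theta X-\mathcal RX)^2\bigr]\le\lambda\,\mathcal R(X^2),
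\qquad
\mathcal R(W^2)\le\lambda\,\mathbb E_\theta\mathcal R(Q_\theta^2).
$$

*Proof.* Fix $|v\rangle\in E$ and consider the semi-inner product
$$
(X,Y)=\langle v|\mathcal R(X^\dagger Y)|v\rangle=\tfrac1N\sum_a\operatorname{Tr}X_a^\dagger Y_a,\qquad X_a=\langle a|X|v\rangle,
$$
where $|a\rangle$ runs over a basis of $E$. The maps $\mathcal P_\theta-\mathcal R$ are self-adjoint for it. Applying (4) to the traceless part of each $X_a$ gives $\mathbb E_\theta\|(\mathcal P_\theta-\mathcal R)X\|^2\le\lambda\|X\|^2$, which is the first claim. The second follows from
$$
\|W\|^2=\mathbb E_\theta\bigl((\mathcal P_\theta-\mathcal R)W,\,Q_\theta\bigr)\le\sqrt\lambda\,\|W\|\,\bigl(\mathbb E_\theta\|Q_\theta\|^2\bigr)^{1/2}.\qquad\square
$$

The next lemma is an operator form of $(y-s)_+\le y^2/(4s)$. It is proved in Appendix B.

**Lemma 5.** *Let $s\ge0$ act on $E$, let $\delta>0$, and let $Y_\theta$ be Hermitian operators on $RE$ with $\mathbb E_\theta\mathcal R(Y_\theta^2)\le\delta s$. Then $\mathbb E_\theta\mathcal R[(Y_\theta-s)_+]\le\delta/4$.*

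Given a projective measurement $(P^\theta_z)$ on $B$ for each basis, the projector onto a correct guess is
$$
\Pi_\theta=\sum_{z\in\theta}|z\rangle\langle z|\otimes P_z^\theta .
$$
It commutes with $\mathcal P_\theta(X)$ for every operator $X$ on $RE$, and
$$
\Pi_\theta X\Pi_\theta=\Pi_\theta\,\mathcal P_\theta(X).\tag{5}
$$

The following bound concerns a variant of the monogamy games of [13]. The receiver must guess $z$, while the environment need only name a list containing it.

**Lemma 6 (Monogamy).** *Let $Q_\theta=\mathcal P_\theta(Q_\theta)$ act on $RE$, with $0\le Q_\theta\le1$. Suppose that $\mathbb E_\theta\mathcal R(Q_\theta)\le q_1$ and $\mathbb E_\theta\mathcal R(Q_\theta^2)\le q_2$ for numbers $q_1,q_2>0$. Then*
$$
\|\mathbb E_\theta\,\Pi_\theta Q_\theta\|\le q_1+2\sqrt{q_2}\,\lambda^{1/4}+\sqrt\lambda .
$$

*Proof.* Put $H=\mathbb E_\theta\Pi_\theta Q_\theta\ge0$ and $t=\sqrt{q_2}\lambda^{1/4}$. Let $W$ be as in Lemma 4, and let $K$ be its spectral projector for $(t,\infty)$. Since $H\le\mathbb E_\theta Q_\theta\le q_1+W$,
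$$
\|(1-K)H(1-K)\|\le q_1+t.\tag{6}
$$
Also $K\le W^2/t^2$, so Lemma 4 gives $\mathcal R(K)\le\lambda q_2/t^2$.

Now take a unit vector $|\psi\rangle=K|\psi\rangle$ in $RBE$. Put $h=\sqrt{\psi^{RE}}$, $h_\theta=\mathcal P_\theta h$ and $h_0=\mathcal Rh$. As $Kh=h$ and $\|h\|_2=1$,
$$
\|h_0\|_2^2=\operatorname{Tr}h_0Kh\le\|Kh_0\|_2\le\|h_0\|_2\,\|\mathcal R(K)\|^{1/2}.
$$
Hence $\|h_0\|_2\le\sqrt{\lambda q_2}/t$.

View $|\psi\rangle$ as a matrix with rows indexed by $RE$ and columns by $B$. It has a polar decomposition $hJ$ with $J$ a partial isometry. Fix $\theta$, and put $Q_z=|z\rangle\langle z|\,Q_\theta$ and $L_z=J(P_z^\theta)^{\top}J^\dagger$. Then $L_z\ge0$ and $\sum_zL_z\le1$. We apply the Cauchy–Schwarz inequality in the manner of [12]:
$$
\langle\psi|\Pi_\theta Q_\theta|\psi\rangle=\sum_z\operatorname{Tr}hQ_zhL_z
\le\Bigl(\sum_z\operatorname{Tr}hQ_zhQ_z\Bigr)^{1/2}\Bigl(\sum_z\operatorname{Tr}hL_zhL_z\Bigr)^{1/2}.
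$$
The last sum is at most $\sum_z\operatorname{Tr}hL_zh\le1$. The one before it equals $\operatorname{Tr}h_\theta Q_\theta h_\theta Q_\theta\le\|Q_\theta h_\theta\|_2^2$. Therefore
$$
\begin{aligned}
\langle\psi|H|\psi\rangle&\le\mathbb E_\theta\|Q_\theta h_0\|_2+\mathbb E_\theta\|h_\theta-h_0\|_2\\
&\le\sqrt{q_2}\,\|h_0\|_2+\sqrt\lambda\ \le\ t+\sqrt\lambda ,
\end{aligned}
$$
where the second term was bounded by taking the trace in Lemma 4. Thus $\|KHK\|\le t+\sqrt\lambda$. For positive $H$ we have $\|H\|\le\|KHK\|+\|(1-K)H(1-K)\|$, and (6) finishes the proof. $\square$

## III. The uncertainty relation

We use the duality theorem of König, Renner and Schaffner [14]:
$$
F(\omega)=\min\bigl\{\operatorname{Tr}\sigma:\ \omega^{RB}\le N\,\mathbb 1^R\otimes\sigma^B\bigr\}.\tag{7}
$$
An isometric enlargement of $B$ changes neither $F$ nor any $p_\theta$. By the Stinespring and Naimark dilations, we may therefore assume that $B=R'B'$, that discarding $B'$ is an optimal decoder, and that the optimal measurements are projective. Let $|\psi\rangle^{RBE}$ purify $\omega$, and put $|u\rangle=\Phi^{RR'}|\psi\rangle$. Then
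$$
\|u\|^2=\langle u|\psi\rangle=F,\qquad\|\psi-u\|^2=e,\qquad\langle\psi|\Pi_\theta|\psi\rangle=p_\theta .
$$

Call a vector $|y\rangle$ *decoupled* if $\langle y|X|y\rangle=\langle y|\mathcal R(X)|y\rangle$ for all $X$ on $RE$. The vector $|u\rangle$ is decoupled, and so is its image under any operator on $E$.

**Lemma 7.** *There is an operator $T\ge0$ on $RE$ with $\mathcal R(T)\le1$ and $T|u\rangle=|\psi\rangle$.*

*Proof.* Take $\sigma$ optimal in (7), and put $|\chi\rangle=\sigma^{-1/2}|\psi\rangle$, with the inverse taken on the support. Let $T=\chi^{RE}$. The marginal $\chi^{RB}$ is at most $N$, hence so is $\chi^E$. This says $\mathcal R(T)\le1$.

As a matrix, $\chi=T^{1/2}J$ for a partial isometry $J$. So $|\psi\rangle=T^{1/2}|x\rangle$, where $x=J(\sigma^{1/2})^\top$ has $\|x\|^2\le F$. Since $u$ is decoupled, $\langle u|T|u\rangle\le F$. Consequently
$$
\|T^{1/2}u-x\|^2\le F-2\langle u|\psi\rangle+F=0,
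$$
and $T|u\rangle=T^{1/2}|x\rangle=|\psi\rangle$. $\square$

*Proof of Theorem 2.* We may assume $\lambda<1$. Put $\delta=\sqrt\lambda$ and $c=1-\delta$.

*Step 1: damping.* Define
$$
S=\frac{T}{c+\delta T},\qquad Z=S-1=\frac{c\,(T-1)}{c+\delta T},\qquad s=-\mathcal R(Z).
$$
Since $c(T-1)-Z=c\delta(T-1)^2/(c+\delta T)$, we have
$$
\delta Z^2\ \le\ c(T-1)-Z\ \le\ \delta(T-1)^2 .
$$
Apply $\mathcal R$ to the left inequality and use $\mathcal R(T)\le1$. Evaluate the right inequality in $|u\rangle$, using $\langle u|T-1|u\rangle=0$ and $(T-1)u=\psi-u$. This gives
$$
s\ge\delta\,\mathcal R(Z^2)\geq 0,\qquad\langle u|s|u\rangle\le\delta e.\tag{8}
$$
Write $Z_\theta=\mathcal P_\theta(Z)=Y_\theta-s$, so that $\mathcal R(Y_\theta)=0$ and $Z_\theta\ge-1$. By Lemma 4 and (8),
$$
\mathbb E_\theta\mathcal R(Y_\theta^2)\le\lambda\,\mathcal R(Z^2)\le\delta s.\tag{9}
$$

*Step 2: isolating the excess.* Let $Q_\theta=q(Z_\theta)$, where $q(x)=x/(1+x_+)$. For $x\ge-1$,
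$$
q(x)\le\min\{x,1\},\qquad|q(x)|\le|x|,\qquad q(x)_+^2\le x_+/4,\qquad(1-q(x))(1+x)\le1 .
$$
Put $M_\theta=\Pi_\theta(1-Q_\theta)\ge0$. By (5) and the last of these inequalities,
$$
\|S^{1/2}M_\theta S^{1/2}\|=\|M_\theta^{1/2}SM_\theta^{1/2}\|=\|\Pi_\theta(1-Q_\theta)(1+Z_\theta)\|\le1 .
$$
By Lemma 7, $|\psi\rangle=S|v\rangle$ with $v=(c+\delta T)u=cu+\delta\psi$. Hence
$$
\langle\psi|M_\theta|\psi\rangle\le\langle v|S|v\rangle=\langle v|\psi\rangle=F+\delta e .
$$
In other words,
$$
p_\theta\le F+\delta e+\langle\psi|\Pi_\theta Q_\theta|\psi\rangle.\tag{10}
$$

Lemma 5 and (9) give $\mathbb E_\theta\mathcal R[(Z_\theta)_+]\le\delta/4$. So Lemma 6 applies to the operators $(Q_\theta)_+$, with $q_1=\delta/4$ and $q_2=\delta/16$:
$$
\mathbb E_\theta\Pi_\theta Q_\theta\ \le\ \mathbb E_\theta\Pi_\theta(Q_\theta)_+\ \le\ \tfrac74\,\delta.\tag{11}
$$
With (10), this proves $\mathbb E_\theta p_\theta\le F+\frac{11}4\delta$, and hence the additive bound.

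*Step 3: small errors.* For the multiplicative bound we use (11) only on a part of $\psi$ of squared norm at most $2e$. Let $y$ be the projection of $u$ onto the spectral subspace $\{s\le\delta\}$. It is decoupled, because $s$ acts on $E$. Put
$$
a=\langle y|s|y\rangle/\delta,\qquad r=\psi-y .
$$
By (8), $\|u-y\|^2\le\langle u-y|s|u-y\rangle/\delta\le e-a$. The vector $u-y$ lies in the range of $\Phi^{RR'}$, and $\psi-u$ lies in its kernel. Therefore
$$
\|r\|^2\le2e-a.\tag{12}
$$
As $y$ is decoupled, the properties of $q$ and (9) give
$$
\langle y|Q_\theta|y\rangle\le\langle y|Z_\theta|y\rangle=-\delta a,\tag{13}
$$
$$
\mathbb E_\theta\|Q_\theta y\|^2\le\langle y|\,\mathbb E_\theta\mathcal R(Y_\theta^2)+s^2\,|y\rangle\le2\delta^2a.\tag{14}
$$
Expanding $\psi=y+r$, we find
$$
\langle\psi|\Pi_\theta Q_\theta|\psi\rangle=\langle r|\Pi_\theta Q_\theta|r\rangle+\langle y|Q_\theta|y\rangle+\operatorname{Re}\langle y|Q_\theta|b_\theta\rangle,
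$$
where
$$
b_\theta=2\Pi_\theta r-(1-\Pi_\theta)y=(1+\Pi_\theta)r-(1-\Pi_\theta)\psi .
$$
Here $\|b_\theta\|\le2\sqrt{2e}+\sqrt{e_\theta}\le4\sqrt e$. Inserting (11)–(14) into (10) yields
$$
\begin{aligned}
e-\mathbb E_\theta e_\theta&\le\delta\Bigl[e+\tfrac74(2e-a)-a+4\sqrt{2ae}\Bigr]\\
&\le\delta e\Bigl[\tfrac92+\tfrac{32}{11}\Bigr]\ \le\ 8\delta e ,
\end{aligned}
$$
where the second line follows by maximising over $a\ge0$. $\square$

## IV. Performance of Gaussian codes

We recall the ensemble of [1]. Let $|g_1\rangle,\dots,|g_N\rangle\in A$ have independent complex Gaussian coordinates of mean $0$ and variance $1/|A|$. For an input state $\rho$ of rank at least $N$, put
$$
|\gamma_j\rangle=\sqrt{|A|\rho}\,|g_j\rangle,\qquad C=\sum_j|\gamma_j\rangle\langle j|,\qquad G=C^\dagger C,\qquad U=CG^{-1/2}.
$$
The encoder is the isometry $U$. For $X=C$ or $X=U$, let $\omega_X=(\mathrm{id}\otimes\mathcal N)(X\Phi X^\dagger)$, with $X$ acting on $R'$.

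In [1] it is observed that the Fourier transform preserves the distribution of the codewords. The same holds for any fixed unitary $O$, since $CO$ is distributed as $C$, and $UO$ as $U$. Hence the expectation $\mathbb E\,e_\theta(\omega_X)$ over the code does not depend on $\theta$. It equals $\mathbb E\,e_{\rm cl}(\omega_X)$, where $e_{\rm cl}$ is the error in the standard basis.

The first statement of Theorem 2 is homogeneous in $\omega$. Applying it to a family with $\lambda=1/(N+1)$ gives the following.

**Proposition 8.** *For every channel, every input state of rank at least $N$, and $X\in\{C,U\}$,*
$$
\Bigl(1-\frac8{\sqrt{N+1}}\Bigr)\,\mathbb E\,e(\omega_X)\ \le\ \mathbb E\,e_{\rm cl}(\omega_X)\ \le\ \mathbb E\,e(\omega_X).\qquad\square
$$

Thus a large Gaussian code has asymptotically the same mean error for quantum and for classical messages. This holds without any of the hypotheses (1). To bound the classical error we use a Gram–Schmidt measurement, a known type of decoder (see e.g. [15]).

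**Lemma 9.** *Under (1), $\mathbb E\,e_{\rm cl}(\omega_C)\le\epsilon+(N-1)d/(2D)\le\epsilon+\eta/2$.*

*Proof.* Let $K_a=(P^B\otimes\langle a|)V$, where $|a\rangle$ runs over an orthonormal basis of the range of $P^E$. By (1), the operator $\beta=\sum_aK_a\rho K_a^\dagger$ satisfies $\operatorname{Tr}\beta\ge1-\epsilon$ and $\beta\le1/D$.

Let $L_j$ project onto the span of all $K_a|\gamma_i\rangle$ with $i\le j$, and let $L_0=0$. Decode with the mutually orthogonal projectors $\Lambda_j=L_j-L_{j-1}\le P^B$. Then
$$
\operatorname{Tr}\Lambda_j\,\mathcal N(|\gamma_j\rangle\langle\gamma_j|)\ge\sum_a\|\Lambda_jK_a\gamma_j\|^2=\sum_a\|(1-L_{j-1})K_a\gamma_j\|^2 .
$$
The projector $L_{j-1}$ is independent of $\gamma_j$ and has rank at most $(j-1)d$. Since $\mathbb E|\gamma_j\rangle\langle\gamma_j|=\rho$, the right side has mean at least $1-\epsilon-(j-1)d/D$. Average over $j$ and use $\mathbb E\operatorname{Tr}\omega_C=1$. $\square$

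*Proof of the upper bounds in Theorem 1.* We need the tail bound of [1, Lemma 3]. For $0\le X\le1$ and $0<t\le1/3$, the variable $|A|\langle g|X|g\rangle$ differs from $\operatorname{Tr}X$ by more than $t\operatorname{Tr}X$ with probability at most $2\exp(-t^2\operatorname{Tr}X/4)$.

Take $X=(N/\eta)\rho$ and $t=5\sqrt\eta$, which is at most $1/3$ because $\kappa\le2/3$. For every unit vector $|x\rangle\in\mathbb C^N$ this gives
$$
\Pr\bigl\{|\langle x|G|x\rangle-1|>5\sqrt\eta\bigr\}\le2\exp(-25N/4).
$$
The unit sphere of $\mathbb C^N$ has a $\frac14$-net of at most $81^N$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net. So $\|G-1\|\le10\sqrt\eta$, except with probability at most $2\cdot81^N\exp(-25N/4)\le\exp(-N)$.

By Proposition 8 and Lemma 9, some realisation with $\|G-1\|\le10\sqrt\eta$ therefore has
$$
e(\omega_C)\le\frac{\epsilon+\eta/2}{(1-8/\sqrt{N+1})\,(1-\exp(-N))}.
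$$
Lemma 10 in Appendix A gives $e(\omega_U)\le e(\omega_C)/(1-10\sqrt\eta)$. The product of the three factors in the denominators is at least $1-\kappa$, which proves (3).

Finally let $\kappa\le1/3$. The channel is also $(2N,\epsilon,2\eta)$-admissible, and the corresponding value of $\kappa$ is below $1/2$. By (3) it has a code of dimension $2N$ with infidelity at most $2(\epsilon+\eta)$. Lemma 11 then gives $P^*\le12(\epsilon+\eta)$. The inequality $P^*\ge2e^*$ follows by measuring $\{\Phi,1-\Phi\}$. $\square$

## V. Lower bounds

The channel for (2) adds the input particle to $m$ fermions in a maximally mixed state. Such maps are the building blocks of the Grassmann channels of [16]. A code occupies $N$ modes. Wherever these are placed, a noise particle falls among them with probability about $\eta$. The receiver then cannot tell which of the two particles was sent, and fails half of the time.

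*Proof of (2).* Let $A=\mathbb C^n$. For $I\subset\{1,\dots,n\}$, let $|I\rangle$ be the wedge product of the corresponding basis vectors. With $b=\binom{n-1}m$, the map
$$
|x\rangle\longmapsto b^{-1/2}\sum_{|I|=m}\bigl(|x\rangle\wedge|I\rangle\bigr)\otimes|I\rangle
$$
is an isometry from $A$ into $\bigwedge^{m+1}A\otimes\bigwedge^mA$. Tracing out the second factor gives a channel $\mathcal G$. It does not depend on the orthonormal basis used, and it maps $\mathbb 1/n$ to the maximally mixed state. Let $\mathcal N$ apply $\mathcal G$ with probability $1-\epsilon$, and otherwise output an orthogonal erasure flag.

Take $\rho=\mathbb 1/n$, and let $P^B$ and $P^E$ project onto the unerased parts of output and environment. The first three conditions in (1) then hold with
$$
D=\frac1{1-\epsilon}\binom n{m+1},\qquad d=\binom nm,\qquad\Delta=n .
$$
Put $w=\eta/(N(1-\epsilon))$ and $m+1=\lfloor nw/(1+w)\rfloor$. Then $Nd/D=N(1-\epsilon)(m+1)/(n-m)\le\eta$. So $\mathcal N$ is admissible for all large $n$.

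We bound $F$ for an arbitrary input state on $RA$, which covers every encoder. Since $F$ is convex, we may take the state to be pure. In a suitable basis of $A$ it is $|\varphi\rangle=\sum_{j\le N}\sqrt{r_j}\,|j\rangle|j\rangle$, and
$$
(\mathrm{id}\otimes\mathcal G)(\varphi)=\frac1b\sum_{|I|=m}|v_I\rangle\langle v_I|,
\qquad
|v_I\rangle=\sum_{j\le N,\ j\notin I}\sqrt{r_j}\,|j\rangle\otimes\bigl(|j\rangle\wedge|I\rangle\bigr).
$$
The vectors $|v_I\rangle$ are mutually orthogonal and have norm at most $1$. They lie in the range of $\mathbb 1\otimes P$, where $P$ projects onto the span of the $|J\rangle$ with $|J|=m+1$ and $\min J\le N$. So the output is at most $b^{-1}\mathbb 1\otimes P$. Counting the sets $J$ by their least element gives $\operatorname{Tr}P=\sum_{j=1}^N\binom{n-j}m$.

The erased part is at most $\epsilon\mathbb 1^R$ tensored with the flag. By (7),
$$
F\le\frac\epsilon N+\frac{1-\epsilon}N\sum_{j=1}^N\frac{\binom{n-j}m}{\binom{n-1}m}
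\ \xrightarrow{\,n\to\infty\,}\ \frac\epsilon N+\frac{1-\epsilon}N\sum_{j=0}^{N-1}(1+w)^{-j}.
$$
Now use $(1+w)^{-j}\le1-jw+j(j+1)w^2/2$ to obtain
$$
e^*\ge\Bigl(1-\frac1N\Bigr)\Bigl(\epsilon+\frac\eta2\Bigr)-\frac{\eta^2}{6(1-\epsilon)}.
$$
For $\epsilon\le1/3$ the last term is at most $\eta^2/4\le\frac\eta2(\epsilon+\frac\eta2)$, and (2) follows. $\square$

For the second example, errors are points of a finite plane and bases are directions. A quantum decoder must guess the point, whereas a classical decoder need only guess the line through it in one direction. We use an affine plane of order $\ell$, embedded projectively in a larger plane so that its non-vertical lines all have different directions.

*Proof of Theorem 3.* Index the basis of $\mathbb C^N$ by the field $\mathbb F_N$, and fix a nontrivial additive character $\chi$. Let
$$
W(x,y)|a\rangle=\chi\bigl(y(a+x)\bigr)\,|a+x\rangle .
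$$
For each slope $\mu\in\mathbb F_N$ the operators $W(x,\mu x)$, $x\in\mathbb F_N$, commute. Their joint eigenbases for different $\mu$ are mutually unbiased [17]. On $R$ we use the complex conjugate bases, so that measuring $R$ prepares these eigenvectors at the channel input.

Fix $\iota\in\mathbb F_N\setminus\mathbb F_\ell$. The channel applies $W(x,y)$ at a uniformly random one of the $\ell^2$ distinct points
$$
(x,y)=\Bigl(\frac1{s-\iota},\ \frac t{s-\iota}\Bigr),\qquad s,t\in\mathbb F_\ell .
$$
Its Choi state is a uniform mixture of $\ell^2$ orthogonal maximally entangled states. So (7) gives $F\le\ell^{-2}$, and undoing one fixed error attains this value.

For $\alpha,\beta\in\mathbb F_\ell$, the $\ell$ points with $t=\alpha s+\beta$ satisfy $y=\alpha+\mu x$, where $\mu=\alpha\iota+\beta$. At these points $W(x,y)=W(0,\alpha)W(x,\mu x)$. If the receiver undoes $W(0,\alpha)$ and measures in the basis of slope $\mu$, he is therefore correct with probability at least $1/\ell$. The $\ell^2$ slopes $\alpha\iota+\beta$ are distinct, and we take any $k$ of them. $\square$

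## VI. Conclusion

The Gaussian codes of [1] attain, to leading order, the smallest infidelity that their hypotheses can guarantee. Analysing them through classical messages loses nothing asymptotically, provided many bases are used. With $k$ mutually unbiased bases, the worst relative loss is of order exactly $k^{-1/2}$.

Theorem 1 is a worst-case statement, and particular channels may have much better codes. We have not determined $e^*$ at fixed $\eta$, nor the leading constants in $P^*$. We also do not know whether the constant $8$ in Theorem 2 can be replaced by $1$. By Theorem 3 it cannot be replaced by anything smaller.

## Appendix A: Miscellaneous lemmas

In this appendix $\tau$ denotes the trace divided by the dimension.

**Lemma 10 (Orthonormalisation).** *If $G=C^\dagger C\ge\mu>0$ and $U=CG^{-1/2}$, then $e(\omega_U)\le e(\omega_C)/\mu$.*

*Proof.* By rescaling $C$ we may assume $\tau(G)=1$. Then $\mu\le1$ and $\tau(\sqrt G)\le1$. Put $F=F(\omega_C)$ and $F'=F(\omega_U)$. We may assume $F'\le F$.

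Let $V_1:A\hookrightarrow R'E'$ dilate the channel followed by an optimal decoder for $\omega_C$. There is a unit vector $|\zeta\rangle\in E'$ such that the isometry $V_0=\mathbb 1\otimes|\zeta\rangle$ satisfies $\tau(V_0^\dagger V_1C)=\sqrt F$. Let $X\le1$ be the Hermitian part of $V_0^\dagger V_1U$. Then $\tau(X\sqrt G)=\sqrt F$ and $\tau(X)\le\sqrt{F'}$. Hence
$$
1-\sqrt F\ \ge\ \tau\bigl((1-X)\sqrt G\bigr)\ \ge\ \sqrt\mu\,\bigl(1-\sqrt{F'}\bigr).
$$
Multiply by $1+\sqrt F\ge1+\sqrt{F'}$ and use $\sqrt\mu\ge\mu$. $\square$

A linear relation between infidelity and optimal recovery error appears in [18]. The following elementary form suffices here.

**Lemma 11 (Trace distance).** *If a channel has a code of dimension $2N$ and infidelity $e$, then it has a code of dimension $N$ with $\|\Phi'-\Phi\|_1\le6e$.*

*Proof.* Choose Kraus operators of $\mathcal D\mathcal N\mathcal E$ such that all but one, $M_0$, are traceless. Then $M=(M_0^\dagger M_0)^{1/2}\le1$ satisfies $\tau(M^2)\ge|\tau(M_0)|^2=1-e$. By appending a unitary to the decoder, we may replace $M_0$ by $M$.

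On the span of the $N$ leading eigenvectors of $M$ we have $0\le1-M\le1-M^2\le2e$. Take a unit vector $|x\rangle$ in this subspace, possibly entangled with a reference. Its output is $M|x\rangle\langle x|M$ plus a positive operator of trace at most $2e$. The distance from $|x\rangle\langle x|$ is thus at most $2\|Mx-x\|+2e\le6e$. Finally, apply a channel into the subspace that fixes the states on it. This cannot increase the distance. $\square$

## Appendix B: Proof of Lemma 5

Adding a positive multiple of the identity to $s$ preserves the hypothesis. By continuity we may therefore assume $s>0$.

Fix $\theta$, and write $Y=Y_\theta$ and $X=(Y-s)_+$. From $X^{1/2}(Y-s)=X^{3/2}$ we get the Sylvester equation $X^{1/2}Y=X\,X^{1/2}+X^{1/2}s$. Integrating the derivative of $\exp(-tX)X^{1/2}\exp(-ts)$ gives
$$
X^{1/2}=\int_0^\infty\exp(-tX)\,X^{1/2}\,Y\exp(-ts)\,dt .
$$
For unit vectors $|x\rangle$ and $|v\rangle$, the Cauchy–Schwarz inequality yields
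$$
|\langle x|X^{1/2}|v\rangle|^2\le\int_0^\infty\langle x|X\exp(-2tX)|x\rangle\,dt\ \int_0^\infty\|Y\exp(-ts)\,v\|^2\,dt .
$$
The first integral is at most $1/2$. Maximising over $|x\rangle$, we conclude that
$$
(Y_\theta-s)_+\le\frac12\int_0^\infty\exp(-ts)\,Y_\theta^2\,\exp(-ts)\,dt .
$$
Since $s$ acts on $E$, we may apply $\mathbb E_\theta\mathcal R$ between the two exponentials. The result is
$$
\mathbb E_\theta\mathcal R[(Y_\theta-s)_+]\le\frac\delta2\int_0^\infty s\exp(-2ts)\,dt=\frac\delta4 .\qquad\square
$$
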